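\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\Cal}{Cal}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\title{The Minimax Local Regret in Nonconvex Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online forecaster with nonconvex losses is calibrated if shifting all of its forecasts by one vector, and projecting them back to the feasible set, gains little to first order. Aydore, Dicker and Foster bounded this gain by $O(\sqrt t)$ on a window of $w$ rounds ending at time $t$. We determine the optimal bound. For shifts of norm at most $\delta$, gradients of norm at most $G$, and feasible sets in $\R^d$ of diameter at most $M$, where $\delta\le M$, it is
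\[
\Theta\Big(\delta G\sqrt{w\cdot\min\{M/\delta,\ \sqrt w,\ d\}}\Big).
\]
In particular, the best bound free of both the diameter and the dimension is $\Theta(\delta Gw^{3/4})$, and a restarted gradient descent attains it. This disproves the conjecture of Cai, Daskalakis, Luo, Wei and Zheng that the optimal rate is $\delta G\sqrt w$. We also show that no algorithm is optimal for all window lengths at once.
\end{abstract}

\section{Introduction}

A forecasting model that is in use has to be updated as new observations arrive. When its losses are convex, online gradient descent performs nearly as well as the best fixed model in hindsight \cite{zinkevich}. When they are nonconvex, the best fixed model is in general intractable, and one has to use a local criterion. Hazan, Singh and Zhang \cite{hazan} measured the gradient of the recent average loss at the current forecast.

Aydore, Dicker and Foster \cite{adf} based their criterion on calibration. They asked how much the loss on a sliding window would drop, to first order, if every forecast were shifted by the same vector and projected to the feasible set. Their main theorem bounds this gain by $O(\sqrt t)$ for gradient descent at time $t$. They derived regret bounds for interior points, and left boundary points and optimal algorithms to future work.

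The same shifts were later studied in game theory by Cai, Daskalakis, Luo, Wei and Zheng \cite{cai24}, under the name projection-based regret. For shifts of norm $\delta$, gradients of norm $G$ and diameter $M$, they proved an upper bound $O(G\sqrt{\delta MT})$ over $T$ rounds and a lower bound $\Omega(\delta G\sqrt T)$. They conjectured that the lower bound is the tight one \cite[Appendix D.2]{cai24}. The guarantee of gradient descent has since been extended to gradient fields \cite{ahunbay}, proximal maps \cite{cai25} and exact-form deviations \cite{sfj}. For shifts, the bounds of \cite{cai25,sfj} again have order $G\sqrt{\delta MT}$, which is no better than the trivial bound $\delta GT$ until $T$ exceeds $M/\delta$. The unconstrained version of the criterion is known as gradient equilibrium \cite{ajt}, and has been shown to be equivalent to Blackwell approachability \cite{lee}.

We find the minimax value of the gain, up to an absolute constant, as a function of all five parameters $w,\delta,G,M,d$. There are two main new ingredients. The first is a rule for restarting gradient descent whose gain is $O(\delta Gw^{3/4})$ on every compact convex set, however large. The second is a lower bound that matches the upper bound in every regime and refutes the conjecture of \cite{cai24}. From these we obtain the optimal local regret with boundary points included. We also prove a tight trade-off between calibration on short windows and on the whole horizon.

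\section{Setting}

Let $\K\subseteq\R^d$ be a nonempty compact convex set. At time $t=1,\dots,T$ the learner chooses parameters $x_t\in\K$ and then observes $g_t\triangleq\nabla f_t(x_t)$, where $f_t$ is a differentiable loss that need not be convex. Norms are Euclidean, and $\proj_\K$ is the projection onto $\K$. The window of length $w$ ending at $t$ is $I_t\triangleq\{\max(1,t-w+1),\dots,t\}$.

\subsection{Regret Analysis}

Following \cite{adf}, put $D_u(x)\triangleq\proj_\K(x+u)-x$ for $u\in\R^d$.

\begin{defn}[Calibration error]
For an interval $I$ of rounds and $\delta>0$, let
\[
R_I(u)\triangleq-\sum_{s\in I}\ip{D_u(x_s)}{g_s},
\qquad
\Cal_\delta(I)\triangleq\sup_{\|u\|\le\delta}R_I(u).
\]
\end{defn}

Taking $u=0$ shows that $\Cal_\delta(I)\ge0$. Suppose that $\diam\K\le M$ and $\|g_s\|\le G$. The main theorem of \cite{adf} states that projected gradient descent with steps $\eta/\sqrt s$ satisfies
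\begin{equation}\label{eq:adf}
R_{I_t}(u)\le\Big(\frac{3M^2}{2\eta}+2\eta G^2\Big)\sqrt t-2\eta G^2\sqrt{t-w+1}.
\end{equation}
The right side grows with $t$ when $w$ is fixed, and it does not shrink with $\|u\|$.

The projection-based regret of \cite{cai24} is $\sup_{\|u\|\le\delta}\sum_{t\le T}\big(f_t(x_t)-f_t(\proj_\K(x_t+u))\big)$. It is at most $\Cal_\delta(\{1,\dots,T\})$ for convex losses, with equality for linear losses. Our lower bounds use linear losses, so our results with $w=T$ determine its minimax value as well.

\subsection{Local Regret with Boundary Points}

The local regret of \cite{adf} sums squared window averages. We use the following normalized and one-sided form. Like their definition of calibration, it charges the learner only for shifts that reduce the loss.

\begin{defn}[Local regret]
\[
PR_{w,\delta}(T)\triangleq\sum_{t=1}^T\Big(\frac{\Cal_\delta(I_t)}{\delta w}\Big)^2 .
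\]
\end{defn}

If all forecasts are at distance at least $\delta$ from the boundary of $\K$, this equals $\sum_t\|\frac1w\sum_{s\in I_t}g_s\|^2$, which is the quantity bounded in \cite{adf}. We make no assumption on where the forecasts lie.

\section{Bound Analysis}

Throughout, $\diam\K\le M$, $\|g_t\|\le G$ and $0<\delta\le M$. The learner knows $\K$, $G$, $w$ and $\delta$. We write
\[
\kappa\triangleq\min\{M/\delta,\ \sqrt w,\ d\},
\]
and $c>0$ denotes an absolute constant. There are three scenarios, according to which term attains the minimum.

\begin{thm}\label{thm:main}
For all integers $d,w\ge1$, all $G>0$ and all $0<\delta\le M$:
\begin{enumerate}
\item[(a)] For every $\K$ there is a deterministic algorithm such that, for all losses, all $t$ and all $\|u\|\le\delta$,
\[
\sum_{s\in I_t}\ip{D_u(x_s)}{\nabla f_s(x_s)}\ \ge\ -37\,\delta G\sqrt{\kappa w}.
\]
\item[(b)] There are a set $\K$ and a distribution over sequences of $w$ linear losses such that every algorithm, deterministic or randomized, has
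\[
\E\Cal_\delta(\{1,\dots,w\})\ \ge\ c\,\delta G\sqrt{\kappa w}.
\]
\end{enumerate}
\end{thm}

Padding with zero losses moves the lower bound to any window of length $w$. When $d$ and $M/\delta$ are at least $\sqrt w$, it equals $c\,\delta Gw^{3/4}$, so the rate $\delta G\sqrt w$ conjectured in \cite{cai24} is unattainable. The constant $c$ from our proof is very small, and we have not tried to optimize it.

\begin{cor}\label{cor:pr}
For $T\ge w$, the minimax expected value of $PR_{w,\delta}(T)$ on the worst set $\K$ is $\Theta(G^2\kappa T/w)$.
\end{cor}

Unlike \eqref{eq:adf}, Theorem \ref{thm:main}(a) tunes the algorithm to $w$. The next theorem shows that this is necessary.

\begin{thm}\label{thm:trade}
Let $w\le T$ and $\sqrt w\le r\le w$. There are a set $\K$ of dimension $O(T/w)$ and a distribution over sequences of $T$ linear losses such that every algorithm has
\[
\max_{t\le T}\E\Cal_M(I_t)\ge c\,MGr
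\qquad\text{or}\qquad
\E\Cal_M(\{1,\dots,T\})\ge c\,MG\,T/r .
\]
\end{thm}

Suppose that a method has error at most $AMG\sqrt T$ on the whole horizon for every $\K$, where $A$ is a constant. Put $r=\min\{w,c\sqrt T/(2A)\}$, and apply Theorem \ref{thm:trade}, or Theorem \ref{thm:main}(b) if $r<\sqrt w$. The method then has error $\Omega(MG\min\{w,\sqrt T\})$ on some window of length $w$. Ordinary convex regret behaves differently: there, one algorithm is optimal on all intervals up to logarithmic factors \cite{daniely}.

We prove Theorem \ref{thm:main}(a) in the three scenarios below. Each of the three bounds is valid for all values of the parameters. The lemmas and the remaining proofs are in Section \ref{sec:app}.

\subsection{Scenario 1: $\kappa=M/\delta$}

The upper bound in this scenario is known \cite{cai24,cai25}, and we include it for completeness. Run $x_{t+1}=\proj_\K(x_t-\eta g_t)$ with a constant step. For $\|u\|\le\delta$, Lemma \ref{lem:gd} gives
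\[
R_{I_t}(u)\le\frac{3\delta M}{2\eta}+\frac{\eta G^2w}{2}=G\sqrt{3\delta Mw}
\qquad\text{when }\eta=\frac{\sqrt{3\delta M}}{G\sqrt w}.
\]

With $\eta=M/(Gr)$, the same lemma gives $R_I(u)\le\frac12MG(r+|I|/r)$ for every interval $I$ and every $u\in\R^d$. Hence Theorem \ref{thm:trade} is tight whenever $r\le\sqrt T$. Taking $r=\sqrt w$ and using Theorem \ref{thm:main}(b) with $\delta=M$ also shows that the minimax error for shifts of unrestricted norm is $\Theta(MG\sqrt w)$.

\subsection{Scenario 2: $\kappa=\sqrt w$}

For short shifts, the diameter enters Lemma \ref{lem:gd} only through the inner product of $u$ with the displacement of the iterates. We restart gradient descent at points chosen so that the displacements of successive runs cannot line up. The choice applies Blackwell's approachability argument \cite{blackwell} to whole runs.

Let $B=\lceil\sqrt w\rceil$ and $\eta=\delta/(G\sqrt B)$. Divide time into epochs, each made of $B$ blocks of $B$ rounds. Begin each epoch with $S_0=0$, and in block $j=1,\dots,B$ do the following.
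\begin{enumerate}
\item Choose $a_j\in\arg\max_{x\in\K}\ip{S_{j-1}}{x}$.
\item Play $B$ rounds of projected gradient descent with step $\eta$, starting at $a_j$. Let $b_j$ be the point produced by the last update.
\item Set $S_j=S_{j-1}+(b_j-a_j)/\eta$.
\end{enumerate}
The cost is one projection per round and one linear optimization per block.

Let $x$ be any iterate of block $j$, including $b_j$. Then $\|x-a_j\|\le\eta GB$, and $\ip{S_{j-1}}{x-a_j}\le0$ by the choice of $a_j$. By induction on $j$,
\begin{equation}\label{eq:blackwell}
\Big\|S_{j-1}+\frac{x-a_j}{\eta}\Big\|^2\le\|S_{j-1}\|^2+G^2B^2\le jG^2B^2\le G^2B^3 .
\end{equation}
An interval $I$ inside an epoch splits into at most $B$ runs of gradient descent. The sum of their displacements, divided by $\eta$, is a difference of two vectors of the form bounded in \eqref{eq:blackwell}. Adding Lemma \ref{lem:gd} over the runs gives
\[
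R_I(u)\le2\delta GB^{3/2}+B\Big(\frac{\delta^2}{2\eta}+\frac{\eta G^2B}{2}\Big)=3\delta GB^{3/2}.
\]
A window meets at most two epochs, and $B\le2\sqrt w$. Therefore
\[
\Cal_\delta(I_t)\le17\,\delta G\,w^{3/4}.
\]

\subsection{Scenario 3: $\kappa=d$}

Here we combine two standard tools: the fixed-point reduction for regret against transformations \cite{stoltz,ggm}, and a chained hierarchy of experts \cite{chaining}. Chaining avoids the factor $\sqrt{\log w}$ that a single net would cost. The resulting algorithm is not computationally efficient.

Build a tree of depth $L=\lceil\log_2w\rceil$ whose nodes are labelled by points of $\R^d$, with root $0$. The children of a node $v$ at depth $\ell<L$ lie in the ball of radius $2^{-\ell}\delta$ around $v$ and form a $2^{-\ell-1}\delta$-net of that ball. By the volume bound, $5^d$ children suffice. All leaves below $v$ lie within $2^{1-\ell}\delta$ of $v$. For every $\|u\|\le\delta$ there is a path $v_0,\dots,v_L$ from the root with $\|u-v_L\|\le\delta/w$.

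Each internal node weights its children by the rule of Lemma \ref{lem:experts}, and all nodes restart every $w$ rounds. At time $t$ the weights define a distribution $\mu_{t,v}$ on the leaves below each node $v$. The learner plays a fixed point $x_t$ of the continuous map
\[
x\mapsto\E_{u\sim\mu_{t,v_0}}\proj_\K(x+u)
\]
from $\K$ to itself, which exists by Brouwer's theorem. Put $V_t(v)=-\E_{u\sim\mu_{t,v}}\ip{D_u(x_t)}{g_t}$. Then $V_t(v_0)=0$.

Node $v$ receives the numbers $V_t(v')-V_t(v)$, indexed by its children $v'$. Their weighted mean is zero. The map $u\mapsto\ip{D_u(x_t)}{g_t}$ is $G$-Lipschitz, so at depth $\ell$ these numbers are at most $4\cdot2^{-\ell}\delta G$ in absolute value. For an interval $I$ between two restarts, Lemma \ref{lem:experts} gives
\[
R_I(u)\le\delta G+\sum_{\ell<L}\sum_{t\in I}\big(V_t(v_{\ell+1})-V_t(v_\ell)\big)
\le\delta G+8\delta G\sqrt{2wd\ln10}.
\]
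A window is a union of at most two such intervals, so $\Cal_\delta(I_t)\le37\,\delta G\sqrt{dw}$. This completes the proof of Theorem \ref{thm:main}(a).

\section{Conclusion}

The minimax calibration error on a window of length $w$ is $\Theta(\delta G\sqrt{\kappa w})$, and the minimax local regret is $\Theta(G^2\kappa T/w)$. Gradient descent with a constant step is optimal when $M/\delta\le\min\{\sqrt w,d\}$. On larger sets, suitable restarts remove the dependence on the diameter. In high dimension, better calibration on short windows has to be paid for on the whole horizon. Two questions remain: whether the bound $\delta G\sqrt{dw}$ can be attained in polynomial time, and how the optimal rate on a given set depends on its shape.

\begin{thebibliography}{99}
\bibitem{ahunbay} M. \c{S}. Ahunbay. First-order (coarse) correlated equilibria in non-concave games. arXiv:2403.18174, 2024.
\bibitem{ajt} A. N. Angelopoulos, M. I. Jordan and R. J. Tibshirani. Gradient equilibrium in online learning: theory and applications. arXiv:2501.08330, 2025.
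\bibitem{adf} S. Aydore, L. Dicker and D. Foster. A local regret in nonconvex online learning. arXiv:1811.05095, 2018.
\bibitem{blackwell} D. Blackwell. An analog of the minimax theorem for vector payoffs. \emph{Pacific Journal of Mathematics}, 6(1):1--8, 1956.
\bibitem{cai24} Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei and W. Zheng. On tractable $\Phi$-equilibria in non-concave games. \emph{NeurIPS}, 2024. arXiv:2403.08171.
\bibitem{cai25} Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei and W. Zheng. Proximal regret and proximal correlated equilibria: a new tractable solution concept for online learning and games. arXiv:2511.01852, 2025.
\bibitem{chaining} N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. \emph{COLT}, 2017.
\bibitem{daniely} A. Daniely, A. Gonen and S. Shalev-Shwartz. Strongly adaptive online learning. \emph{ICML}, 2015.
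\bibitem{ggm} G. J. Gordon, A. Greenwald and C. Marks. No-regret learning in convex games. \emph{ICML}, 2008.
\bibitem{hazan} E. Hazan, K. Singh and C. Zhang. Efficient regret minimization in non-convex games. \emph{ICML}, 2017.
\bibitem{lee} B. W. Lee, N. Haghtalab, M. I. Jordan and R. J. Tibshirani. Blackwell approachability and gradient equilibrium are equivalent. arXiv:2606.27315, 2026.
\bibitem{sfj} A. Soleymani, G. Farina and P. Jaillet. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466, 2026.
\bibitem{stoltz} G. Stoltz and G. Lugosi. Learning correlated equilibria in games with compact sets of strategies. \emph{Games and Economic Behavior}, 59(1):187--208, 2007.
\bibitem{tammelin} O. Tammelin. Solving large imperfect information games using CFR$^+$. arXiv:1407.5042, 2014.
\bibitem{zinkevich} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
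\end{thebibliography}

\section{Appendix}\label{sec:app}

The first lemma is the Moreau envelope argument of \cite{cai25}, specialized to shifts.

\begin{lemma}\label{lem:gd}
Suppose that the learner runs projected gradient descent with step $\eta$ on an interval $I$. Let $a$ be the first point played and $b$ the point produced by the last update. For every $u\in\R^d$,
\[
R_I(u)\le\frac1\eta\min\Big\{\ip{u}{b-a}+\frac{\|u\|^2}{2},\ \frac{M^2}{2}\Big\}+\frac{\eta G^2|I|}{2}.
\]
\end{lemma}

\begin{proof}
Let $\Psi(x)=\min_{y\in\K}\{\frac12\|y-x\|^2-\ip uy\}$. The minimizer is $y=x+D_u(x)$. If $x^+=\proj_\K(x-\eta g)$, then $\|y-x^+\|\le\|y-x+\eta g\|$, so
\[
\Psi(x^+)\le\tfrac12\|y-x+\eta g\|^2-\ip uy=\Psi(x)+\eta\ip{D_u(x)}{g}+\tfrac12\eta^2\|g\|^2 .
\]
Summing gives $R_I(u)\le(\Psi(a)-\Psi(b))/\eta+\eta G^2|I|/2$. For $x\in\K$ we have
\[
-\tfrac12\|u\|^2\le\Psi(x)+\ip ux\le0
\qquad\text{and}\qquad
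0\le\Psi(x)+\max_{y\in\K}\ip uy\le\tfrac12M^2 .
\]
These give the two bounds on $\Psi(a)-\Psi(b)$.
\end{proof}

The next lemma uses the truncation of regret matching$^+$ \cite{tammelin} with an exponential potential.

\begin{lemma}\label{lem:experts}
In each of $w$ rounds a player chooses a probability vector $p_t\in\R^N$ and then sees $\chi_t\in[-b,b]^N$ with $\ip{p_t}{\chi_t}=0$. There is a deterministic rule with $\sum_{t\in I}\chi_{t,i}\le b\sqrt{2w\ln(2N)}$ for every $i$ and every interval $I$.
\end{lemma}

\begin{proof}
Let $Q_1=0$ and $Q_{t+1,i}=(Q_{t,i}+\chi_{t,i})_+$. Choose $p_{t,i}$ proportional to $\sinh(\eta Q_{t,i})$, and uniform if $Q_t=0$. By convexity of $\cosh$,
\[
\cosh(\eta Q_{t+1,i})\le\cosh(\eta Q_{t,i}+\eta\chi_{t,i})
\le\cosh(\eta Q_{t,i})\cosh(\eta b)+\frac{\chi_{t,i}}{b}\sinh(\eta Q_{t,i})\sinh(\eta b).
\]
The last terms sum to zero over $i$. Hence $\frac12e^{\eta Q_{t+1,i}}\le N\cosh(\eta b)^w\le Ne^{w\eta^2b^2/2}$. The sum of $\chi_{s,i}$ over any interval ending at $t$ is at most $Q_{t+1,i}$. Take $\eta=\sqrt{2\ln(2N)/(wb^2)}$.
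\end{proof}

We turn to the lower bounds, starting with the standard two-point testing estimate.

\begin{lemma}\label{lem:coin}
Let $B\ge1$, let $\gamma=1/(4\sqrt B)$, and let $\sigma$ be a uniform sign. Given $\sigma$, draw a fixed number, at most $B$, of independent signs with mean $\gamma\sigma$. If $z\in[-1,1]$ is a function of these signs and of independent randomness, then $\E[\sigma z]\le1/3$.
\end{lemma}

\begin{proof}
The laws of the sample for $\sigma=1$ and $\sigma=-1$ have relative entropy at most $B\gamma\ln\frac{1+\gamma}{1-\gamma}\le\frac83B\gamma^2=\frac16$. By Pinsker's inequality their total variation distance is at most $1/\sqrt{12}$, and this distance bounds $\E[\sigma z]$.
\end{proof}

The next lemma lets shifts on a single set imitate projections onto exponentially many different sets. The construction is a Cayley embedding, with well-separated unit vectors in place of the usual basis vectors.

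\begin{lemma}\label{lem:lift}
Let $X\subseteq\R^N$ be compact and convex, and let $\Theta$ be a finite set with $|\Theta|\ge2$. For each $\theta\in\Theta$, let $X_\theta\subseteq X$ be compact and convex, with every point of $X$ within distance $\rho$ of $X_\theta$, and let $v_\theta\in\R^N$ have norm at most $\rho$. Put $q=\lceil8\ln|\Theta|\rceil$.

Then there are a compact convex set $\K\subseteq X\times\R^q$ with $\diam\K\le\diam X+2\rho$, and vectors $u_\theta$ with $\|u_\theta\|\le10\rho$, with the following property. For every $(x,b)\in\K$, the first component of $\proj_\K((x,b)+u_\theta)$ is $\proj_{X_\theta}(x+v_\theta)$.
\end{lemma}

\begin{proof}
By scaling, take $\rho=1$. By Hoeffding's inequality, each vector of $\{\pm q^{-1/2}\}^q$ has inner product above $1/2$ with at most a fraction $e^{-q/8}$ of that set. Greedy selection therefore gives unit vectors $\nu_\theta$ with $\ip{\nu_\theta}{\nu_\tau}\le1/2$ for $\theta\ne\tau$. Define
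\[
\K=\operatorname{conv}\bigcup_{\theta\in\Theta}\big(X_\theta\times\{\nu_\theta\}\big),
\qquad u_\theta=(v_\theta,9\nu_\theta).
\]
The bounds on $\diam\K$ and $\|u_\theta\|$ are immediate.

Fix $(x,b)\in\K$, so that $\|b\|\le1$. Let $x'=\proj_{X_\theta}(x+v_\theta)$ and $\mu=x+v_\theta-x'$, so that $\|\mu\|\le2$. We claim that the projection of $(x,b)+u_\theta$ onto $\K$ is $(x',\nu_\theta)$. By the variational inequality for projections, it suffices to check that
\[
\ip{\mu}{y-x'}+\ip{b+8\nu_\theta}{\nu_\tau-\nu_\theta}\le0
\qquad\text{for all }\tau\in\Theta,\ y\in X_\tau .
\]
For $\tau=\theta$ this is the variational inequality for $x'$. For $\tau\ne\theta$, the first term is at most $\ip{\mu}{y-\proj_{X_\theta}y}\le2$, and the second is at most $2-4=-2$.
\end{proof}

We apply Lemma \ref{lem:lift} with linear losses that ignore the last $q$ coordinates. If the learner's point has first component $x$ and the gradient has first component $g$, then the round contributes
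\begin{equation}\label{eq:gain}
\ip{-g}{\proj_{X_\theta}(x+v_\theta)-x}
\end{equation}
to $R_I(u_\theta)$.

\paragraph{The hard sets.}
The instance will have $k$ phases. In phase $i$, a drift in the losses penalizes the learner for staying outside a region $A_i$. The regions are far apart, so one shift can make a separate bet $\sigma_i$ in each of them. Each bet gains order $\sqrt{w/k}$, for a total of order $\sqrt{kw}$.

Fix
\[
m=96,\qquad\varepsilon=1/12000,\qquad\rho=5\cdot10^4,
\]
and an integer $k\ge4\rho^2$. Put $n=mk$, and split $\{1,\dots,n\}$ into blocks $J_1,\dots,J_k$ of size $m$. The index set is $\Theta=\{\pm1\}^n\times\{\pm1\}^k$. For $\theta=(\omega,\sigma)\in\Theta$ and $a\in[-1,1]^n$, let
\[
\alpha_j(a)=\frac1m\sum_{l\in J_j}\omega_la_l\in[-1,1].
\]
For $1\le i\le k$, let $A_i$ be the set of $a\in[-1,1]^n$ that satisfy both
\begin{align}
\frac1p\sum_{j=i-p+1}^{i}\alpha_j(a)&\ge\frac34\qquad\text{for all }1\le p\le i,\label{eq:past}\\
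\frac1p\sum_{j=i+1}^{i+p}\alpha_j(a)&\le\frac14\qquad\text{for all }1\le p\le k-i.\label{eq:future}
\end{align}
The set $A_i$ depends on $\omega$. It is compact, and it contains the vector that equals $\omega$ on the first $i$ blocks and $0$ elsewhere.

Let $a\in A_i$ and $\tilde a\in A_{i+p}$ with $p\ge1$. The sum of $\omega_l(\tilde a_l-a_l)$ over the $mp$ coordinates in $J_{i+1}\cup\dots\cup J_{i+p}$ is at least $mp/2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sep}
\|\tilde a-a\|\ge\sqrt{mp}/2>3 .
\end{equation}

On $[-1,1]^n\times[-1,1]$ define
\[
\varphi_\theta(a,z)=\|a\|^2+\max_{1\le i\le k}\big(3-\sigma_iz-\dist(a,A_i)^2\big)_+ .
\]
This function has the following properties.
\begin{enumerate}
\item[(P1)] It is convex. This follows from Asplund's identity
\[
\|a\|^2-\dist(a,A_i)^2=\max_{y\in A_i}\big(2\ip ay-\|y\|^2\big).
\]
\item[(P2)] It satisfies $\|a\|^2\le\varphi_\theta(a,z)\le\|a\|^2+4$.
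\item[(P3)] It is $6$-Lipschitz in each coordinate $a_l$. Indeed, $a_l^2$ is $2$-Lipschitz on $[-1,1]$, and $y\mapsto(C-y^2)_+$ is $4$-Lipschitz for $0\le C\le4$.
\item[(P4)] If $\dist(a,A_i)\le1$, then $\varphi_\theta(a,\cdot)$ is affine with slope $-\sigma_i$. Indeed, term $i$ of the maximum is at least $1$, and all other terms vanish by \eqref{eq:sep}.
\end{enumerate}
Finally, let
\begin{align*}
X&=\big\{(\sqrt k\,a,z,h):\ a\in[-1,1]^n,\ |z|\le1,\ \varepsilon\|a\|^2\le h\le\varepsilon(n+4)\big\},\\
X_\theta&=\big\{(\sqrt k\,a,z,h)\in X:\ h\ge\varepsilon\varphi_\theta(a,z)\big\},\\
v_\theta&=\big(31\,\omega/\sqrt k,\ 0,\ -4/\varepsilon\big).
\end{align*}
The sets are compact and convex. By (P2), any point of $X$ can be moved into $X_\theta$ by raising $h$ by at most $4\varepsilon$. Also $\|v_\theta\|\le31\sqrt m+4/\varepsilon\le\rho$. So the hypotheses of Lemma \ref{lem:lift} hold.

\begin{lemma}\label{lem:hard}
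Let $x=(\sqrt k\,a,z,h)\in X$ and $x'=(\sqrt k\,a',z',h')=\proj_{X_\theta}(x+v_\theta)$. Then:
\begin{enumerate}
\item[(i)] $h'\le h+1$;
\item[(ii)] $\omega_l(a'_l-a_l)\ge(1-\omega_la_l)/(2k)$ for every $l$;
\item[(iii)] if $a\in A_i$, then $z'=\sigma_i$ or $h'\le h-2/\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $x'$ is at least as close to $x+v_\theta$ as the point of $X_\theta$ obtained from $x$ by raising $h$ by at most $4\varepsilon$. Hence
\[
h'-h+\frac4\varepsilon\le\sqrt{31^2m+\Big(\frac4\varepsilon+4\varepsilon\Big)^2}
\le\frac4\varepsilon+4\varepsilon+\frac{31^2m\,\varepsilon}{8}=\frac4\varepsilon+11536\,\varepsilon ,
\]
which proves (i).

We also have $h'\ge h-4/\varepsilon$. Otherwise, raising $h'$ to this value would give a point of $X_\theta$ closer to $x+v_\theta$. Thus
\[
\lambda\triangleq4+\varepsilon(h'-h)\in[0,5].
\]
For any $(\tilde a,\tilde z)\in[-1,1]^{n+1}$, the point $(\sqrt k\,\tilde a,\tilde z,\varepsilon\varphi_\theta(\tilde a,\tilde z))$ lies in $X_\theta$. The variational inequality for $x'$ at this point, together with $h'\ge\varepsilon\varphi_\theta(a',z')$, gives
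\begin{equation}\label{eq:vi}
\ip{k(a-a')+31\,\omega}{\tilde a-a'}+(z-z')(\tilde z-z')
\le\lambda\big(\varphi_\theta(\tilde a,\tilde z)-\varphi_\theta(a',z')\big).
\end{equation}

If $\omega_la'_l=1$, then (ii) is clear. Otherwise, take $\tilde z=z'$ in \eqref{eq:vi}, and obtain $\tilde a$ from $a'$ by moving coordinate $l$ slightly in the direction $\omega_l$. By (P3),
\[
31-k\,\omega_l(a'_l-a_l)\le6\lambda\le30 .
\]
So $\omega_l(a'_l-a_l)\ge1/k$, and (ii) follows because $1-\omega_la_l\le2$.

For (iii), nonexpansiveness of the projection gives $\|x'-x\|\le\|v_\theta\|+4\varepsilon\le2\rho\le\sqrt k$. Hence $\dist(a',A_i)\le\|a'-a\|\le1$. Take $(\tilde a,\tilde z)=(a',\sigma_i)$ in \eqref{eq:vi} and use (P4):
\[
-2(1-\sigma_iz')\le(z-z')(\sigma_i-z')\le-\lambda(1-\sigma_iz').
\]
Therefore $z'=\sigma_i$ or $\lambda\le2$. The second case is $h'\le h-2/\varepsilon$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}(b)}]
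Let $k=\lfloor\kappa/640\rfloor$.

\emph{Bounded $\kappa$.} If $k<4\rho^2$, then $\kappa$ is bounded by an absolute constant, and the one-dimensional bound of \cite{cai24} suffices. We give the short argument. Take $\K=[-\delta/2,\delta/2]$ and $g_t=-G\xi_t$, where the $\xi_t$ are the signs of Lemma \ref{lem:coin} with $B=w$. The shift $u=\sigma\delta$ sends every point to $\sigma\delta/2$. Its expected gain is at least $wG\gamma\frac\delta2(1-\frac13)=\delta G\sqrt w/12$.

\emph{The set.} From now on $k\ge4\rho^2$. Apply Lemma \ref{lem:lift} to the hard sets to obtain $\K$ and the shifts $u_\theta$. The dimension is
\[
96k+2+\lceil8\cdot97k\ln2\rceil\le640k\le d,
\]
and we pad with zero coordinates. Also
\[
\diam\K\le2\sqrt m\,k+2+\varepsilon(n+4)+2\rho\le21k .
\]
We rescale at the end of the proof.

\emph{The losses.} Let $B=\lceil w/k\rceil$ and $\gamma=1/(4\sqrt B)$. Since $k^2\le w$, we have $k\le B\le2w/k$. Round $t\le w$ belongs to phase $i=\lceil t/B\rceil\le k$. Draw $\theta=(\omega,\sigma)$ uniformly. Given $\theta$, draw independent signs $\xi_t$, with mean $\gamma\sigma_i$ in phase $i$. In that phase the loss is linear, and its gradient on the coordinates of $X$ is given by
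\[
-g_t=\big(\pi_i,\ \xi_t,\ -\gamma/8\big),
\qquad
\pi_{i,l}=\begin{cases}\dfrac{4\,\omega_l}{m(i-j+1)}&\text{if }l\in J_j,\ j\le i,\\[6pt]0&\text{otherwise.}\end{cases}
\]
We have $\|\pi_i\|^2\le\frac{16}{m}\sum_{p\ge1}p^{-2}\le1$, so $\|g_t\|\le2$. The losses do not depend on the learner's choices.

\emph{One round.} Fix a round $t$ in phase $i$. Let $x=(\sqrt k\,a,z,h)$ be the first component of the learner's point, and define $x'$ as in Lemma \ref{lem:hard}. Given $\theta$ and $x$, the sign $\xi_t$ has mean $\gamma\sigma_i$. So the expectation of \eqref{eq:gain} is
\begin{equation}\label{eq:round}
\E[W_1+W_2+W_3]-\frac\gamma8-\gamma\,\E[\sigma_iz],
\end{equation}
where
\[
W_1=\sqrt k\ip{\pi_i}{a'-a},\qquad W_2=\gamma\sigma_iz',\qquad W_3=\frac\gamma8(h-h'+1).
\]
Clearly $W_2\ge-\gamma$. Lemma \ref{lem:hard}(i) gives $W_3\ge0$, and Lemma \ref{lem:hard}(ii) gives
\begin{equation}\label{eq:drift}
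W_1\ge\frac{2}{\sqrt k}\sum_{j\le i}\frac{1-\alpha_j(a)}{i-j+1}\ge0 .
\end{equation}
Hence $W_1+W_2+W_3\ge-\gamma$ always.

We claim that $W_1+W_2+W_3\ge\gamma$ whenever $a$ satisfies \eqref{eq:future}. If \eqref{eq:past} fails for some $p$, the last $p$ terms of the sum in \eqref{eq:drift} add up to at least $1/4$. Then $W_1\ge1/(2\sqrt k)\ge2\gamma$, because $B\ge k$. If \eqref{eq:past} holds, then $a\in A_i$. Lemma \ref{lem:hard}(iii) then gives $W_2=\gamma$ or $W_3\ge\gamma/(4\varepsilon)\ge2\gamma$. The claim follows in each case.

The losses seen so far are independent of the signs $\omega_l$ in the blocks $J_{i+1},\dots,J_k$, and therefore so is $a$. By Hoeffding's inequality and a union bound, \eqref{eq:future} fails with probability at most
\[
\sum_{p\ge1}e^{-mp/32}=\frac1{e^3-1}<\frac1{16}.
\]
Thus $\E[W_1+W_2+W_3]\ge7\gamma/8$. The only observations that depend on $\sigma_i$ are the earlier signs $\xi_s$ of phase $i$, so Lemma \ref{lem:coin} gives $\E[\sigma_iz]\le1/3$. Therefore \eqref{eq:round} is at least $\gamma(\frac78-\frac18-\frac13)\ge\gamma/3$.

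\emph{Summing and rescaling.} Adding over the rounds,
\[
\E R_{\{1,\dots,w\}}(u_\theta)\ge\frac{w}{12\sqrt B}\ge\frac{\sqrt{kw}}{17}.
\]
Multiply $\K$ and every $u_\theta$ by $\delta/(10\rho)$, and multiply the gradients by $G/2$. The shifts now have norm at most $\delta$, the gradients have norm at most $G$, and the diameter is at most $k\delta\le M$. The expected calibration error is at least $\delta G\sqrt{kw}/(340\rho)$. Since $k\ge\kappa/1280$, the proof is complete.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:pr}}]
The upper bound follows by squaring Theorem \ref{thm:main}(a).

For the lower bound, let $w'=\lceil w/2\rceil$, and take the set and the distribution of Theorem \ref{thm:main}(b) for length $w'$. For each $j\ge0$ with $2wj+w\le T$, place an independent copy of the losses on rounds $2wj+1,\dots,2wj+w'$. Use zero losses elsewhere. There are $\lfloor(T+w)/(2w)\rfloor\ge T/(3w)$ copies.

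If $2wj+w'\le t\le2wj+w$, then $I_t$ contains copy $j$ and meets no other copy. Earlier copies act only as independent randomness for the learner, so $\E\Cal_\delta(I_t)\ge\frac c2\,\delta G\sqrt{\kappa w}$. Each copy supplies at least $w/2$ such times $t$, so there are at least $T/6$ in total. Jensen's inequality gives $\E PR_{w,\delta}(T)\ge c^2G^2\kappa T/(24w)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:trade}}]
By scaling we may take $M=20$ and $G=2$. Put
\[
k=\lfloor T/w\rfloor,\qquad\gamma=\frac1{4\sqrt w},\qquad\beta=\frac rw\le1,\qquad
\zeta=\frac{\gamma}{24\beta}=\frac{\sqrt w}{96r}\le\frac1{96}.
\]
Let $\Delta\subseteq\R^k$ be the probability simplex, with vertices $e_1,\dots,e_k$. The set $X=\Delta\times[-\zeta,\zeta]$ has diameter at most $2$. Apply Lemma \ref{lem:lift}, with $\rho=2$ and all $v_\theta=0$, to the subsets
\[
X_i=\{e_i\}\times[-\zeta,\zeta]\quad(1\le i\le k),
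\qquad
X_\sigma=\{(y,\zeta\ip\sigma y):y\in\Delta\}\quad(\sigma\in\{\pm1\}^k).
\]
We obtain a set $\K$ of dimension $O(k)$ and diameter at most $6$, and shifts $u_i$ and $u_\sigma$ of norm at most $20$.

Draw $\sigma$ uniformly, and split the first $kw$ rounds into $k$ phases of length $w$. In phase $i$ let $-g_t=(\beta e_i,\xi_t)$, where, given $\sigma$, the $\xi_t$ are independent signs with mean $\gamma\sigma_i$. Later losses are zero. Write $(y_t,z_t)$ for the first component of the learner's point.

On phase $i$, the shift $u_i$ gains $\beta\sum_t(1-y_{t,i})$. If its expectation is at least $r/10$ for some $i$, the first alternative of the theorem holds. So assume that, in every phase $i$, the average of $\E y_{t,i}$ is at least $9/10$.

Fix a round of phase $i$, drop the index $t$, and let $(y',z')=\proj_{X_\sigma}(y,z)$. The optimality condition for $y'$ says that $y'=\proj_\Delta\big(y-\zeta(z'-z)\sigma\big)$. Thus, for some real $\tau$,
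\[
y'_j=\big(y_j-\zeta(z'-z)\sigma_j-\tau\big)_+\qquad\text{for all }j.
\]
Here $|\zeta(z'-z)|\le2\zeta^2$. Since $y$ and $y'$ both sum to one, $\tau\le2\zeta^2$. It follows that
\[
y'_i\ge y_i-4\zeta^2,
\qquad
\sigma_iz'\ge\zeta(2y'_i-1)\ge\zeta(2y_i-1-8\zeta^2).
\]
Lemma \ref{lem:coin} gives $\E[\sigma_iz]\le\zeta/3$. The expected gain of $u_\sigma$ in this round is $\E[\beta(y'_i-y_i)+\gamma\sigma_i(z'-z)]$. Its average over the phase is therefore at least
\[
-4\beta\zeta^2+\gamma\zeta\Big(\frac45-8\zeta^2-\frac13\Big)
\ge-\frac{\gamma\zeta}{6}+\frac{\gamma\zeta}{3}=\frac1{2304\,r}.
\]
Since $kw\ge T/2$, we get $\E R_{\{1,\dots,T\}}(u_\sigma)\ge T/(4608\,r)$, which is the second alternative.
\end{proof}

\end{document}
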